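# PROJECTIONS ALONG CHORDS AND THE CHARACTERISTIC DISTANCE: A REFLECTION THEOREM FOR MOMENT-DETERMINATE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The characteristic distance of Li, Shi and Zhang compares two characteristic functions at frequencies proportional to $X-X'$ and $Y-Y'$. It therefore sees two distributions only through their projections along their own chords. We ask what these projections determine. Suppose that $X\in\mathbb R^p$ is determined by its moments and has a nonsingular covariance matrix. We prove that the distance vanishes at every frequency scale exactly when $Y$ is obtained from $X$ by reflecting a component that is independent of the rest, orthogonal to the rest, and symmetric along its own chords. The number of such laws is $2^r$, with the sharp bound $r\le\lfloor p/2\rfloor$. In the plane, the only ambiguous laws are the uniform laws on the vertices of odd regular polygons. For finitely supported laws with algebraic points and weights, the same classification holds at the original frequency scale. In particular, zero characteristic distance does not imply homogeneity.

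*Key words and phrases:* Characteristic distance, Cramér–Wold theorem, Cumulant, Phase retrieval, Test of homogeneity.

## 1. Introduction

A two-sample test based on characteristic functions must decide where to compare them. In high dimension it is attractive to let the data decide. The characteristic distance of Li, Shi and Zhang does so by using standardized differences of two observations from the same population as frequencies. Their Proposition 1 states that this distance is zero only for identical distributions. However, the frequencies all point along chords of the two supports, and these directions may be very few.

The recovery of a distribution from its projections goes back to Cramér and Wold (1936). Rényi (1952) and Heppes (1956) showed that finitely many suitable projections determine a finitely supported law. Cuesta-Albertos, Fraiman and Ransford (2007) proved the result closest to ours: a law satisfying Carleman's condition is determined by any set of directions that lies in no projective hypersurface. Fraiman, Moreno and Ransford (2023) characterized the sets of directions that determine elliptical laws. These results do not describe the ambiguity that remains when the directions come from the law itself and do lie in a hypersurface.

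A second group of results concerns differences of observations. Maa, Pearl and Bartoszyński (1996) characterized homogeneity through interpoint comparisons, using comparisons between the samples as well as within them. Recovering $X$ from the law of $X-X'$ is the phase retrieval problem. For finite sets, Rosenblatt and Seymour (1982) described its ambiguities by convolution factorizations. The factors need not be positive, and they need not be orthogonal.

In this paper we find all distributions that share the chord projections of a given moment-determinate distribution. The results are the following.

- **Reflection theorem**: Apart from translations normal to the support, the only ambiguity is the reflection of an independent, orthogonal, chord-symmetric component. No assumption is made on the second distribution.
- **Exact count**: If the covariance matrix is nonsingular, there are $2^r$ solutions for some $r\le p/2$, and their supports are pairwise disjoint.
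- **Geometry of the exceptions**: Under the same condition, the planar exceptions are the odd regular polygons. In any dimension, an exception has a bounded two-dimensional projection and a support of codimension at least two.
- **The original distance**: These results describe the pairs at zero characteristic distance among finitely supported laws with algebraic points and weights. This class contains the empirical distribution of any data set recorded with finitely many digits.

Section 2 relates the distance to chord projections. Sections 3 and 4 state the main theorems, Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials at the end.

## 2. Characteristic distance and chords

Let $X,Y$ be random vectors in $\mathbb R^p$ with characteristic functions $f_X,f_Y$. Primes denote independent copies, and $X\sim Y$ means equality in distribution. We write $\mu_X$, $\Sigma_X$ and $S_X$ for the mean, covariance matrix and support of $X$. Its set of chords is
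$$D_X=\{x-x':x,x'\in S_X\}.$$
Whenever the distance is mentioned, $X$ and $Y$ are nonconstant and have finite second moments. Then
$$\sigma_X^2:=Var\langle X'',X-X'\rangle=2\,tr(\Sigma_X^2)+2\mu_X^\tau\Sigma_X\mu_X>0.$$

**Definition 1.** (Characteristic distance at scale $h$) For $h>0$, put
$$CD_h(X,Y)=E\left|(f_X-f_Y)\Big(h\frac{X-X'}{\sigma_X}\Big)\right|^2+E\left|(f_X-f_Y)\Big(h\frac{Y-Y'}{\sigma_Y}\Big)\right|^2 .$$
The distance of Li, Shi and Zhang is $CD=CD_1$.

**Definition 2.** (Chord equivalence) We write $X\approx Y$ if
$$\langle X,d\rangle\sim\langle Y,d\rangle\qquad\text{for all }d\in D_X\cup D_Y.$$
A centered random vector $V$ is *chord-symmetric* if $V\approx -V$.

The two definitions are linked as follows.

**Proposition 1.**

(i) *$X\approx Y$ if and only if $CD_h(X,Y)=0$ for every $h>0$.*

(ii) *Suppose $Ee^{a\|X\|}+Ee^{a\|Y\|}<\infty$ for some $a>0$. If $X\not\approx Y$, then $CD_h(X,Y)=0$ for only finitely many $h$ in each bounded interval.*

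(iii) *Suppose $X$ and $Y$ take finitely many values, and all coordinates and probabilities are algebraic numbers. Then $CD(X,Y)=0$ if and only if $X\approx Y$.*

**Remark 1.** The isolated zeros allowed by (ii) do occur, even at $h=1$; see Example 5.3. An arbitrarily small change of scale removes them, whereas no change of scale separates a chord-equivalent pair.

## 3. Main theorems on chord equivalence

We use one assumption, and impose it on $X$ alone.

**(A1)** $X$ has finite moments of all orders, and no other distribution has the same mixed moments.

Assumption (A1) follows from Carleman's condition, and hence from a finite exponential moment.

**Theorem 1.** *Suppose $X$ satisfies (A1), and let $Y$ be any random vector. Then $X\approx Y$ if and only if there are an orthogonal projection $P$ and a vector $c$ with $\Sigma_Xc=0$ such that*
$$V=P(X-\mu_X)\qquad\text{and}\qquad U=(I-P)(X-\mu_X)$$
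*are independent, $V$ is chord-symmetric, and*
$$Y\sim\mu_X+c+U-V.$$

Thus agreement along chords forces the two laws to be congruent. The proof first shows that $X-X'\sim Y-Y'$, so that only odd cumulants can differ. It then derives orthogonality and independence from an identity which equates a sum of squared contractions of cumulant tensors to zero.

The possible reflections commute with one another, which allows us to list all solutions.

**Theorem 2.** *Suppose $X$ satisfies (A1) and $\Sigma_X$ is nonsingular. There is an orthogonal decomposition $\mathbb R^p=F_0\oplus F_1\oplus\cdots\oplus F_r$, with $r\ge0$ and possibly $F_0=\{0\}$, for which the following hold.*

(i) *The components $V_0,\dots,V_r$ of $X-\mu_X$ are mutually independent.*

(ii) *For $j\ge1$, $V_j$ is chord-symmetric and has a nonzero moment of odd order, and $\dim F_j\ge2$.*

(iii) *$Y\approx X$ if and only if, for some choice of signs,*
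$$Y\sim\mu_X+V_0\pm V_1\pm\cdots\pm V_r. \tag{3.1}$$

*These $2^r\le2^{\lfloor p/2\rfloor}$ laws have pairwise disjoint supports.*

Finitely supported laws satisfy (A1), so Proposition 1(iii) transfers this list to the original distance.

**Corollary 1.** *Suppose $X,Y$ are as in Proposition 1(iii) and $\Sigma_X$ is nonsingular. Then $CD(X,Y)=0$ if and only if (3.1) holds.*

## 4. Main theorems on the exceptional distributions

We call $X$ *exceptional* if some $Y$ satisfies $Y\approx X$ and $Y\not\sim X$. In the plane the exceptional laws can be named.

**Theorem 3.** *Suppose $p=2$, $X$ satisfies (A1), and $\Sigma_X$ is nonsingular. Then $X$ is exceptional if and only if it is uniform on the vertices of a regular polygon with an odd number of vertices. The only other law equivalent to it is that of $2\mu_X-X$.*

Independent odd regular polygons in orthogonal planes, with one further independent normal coordinate when $p$ is odd, attain the bound $2^{\lfloor p/2\rfloor}$. For even $p$, Theorems 2 and 3 show that, under their assumptions, nothing else attains it.

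In higher dimension the exceptions are much more varied, as Section 5 shows. They still obey the following restrictions.

**Theorem 4.** *Suppose $X$ satisfies (A1), $\Sigma_X$ is nonsingular, and $X$ is exceptional. Then*

(i) *$X$ is not centrally symmetric about its mean;*

(ii) *$\langle X,v\rangle$ is bounded for two linearly independent vectors $v$;*

(iii) *$S_X$ has Hausdorff dimension at most $p-2$.*

**Remark 2.** The product of a uniform equilateral triangle and $N(0,I_{p-2})$ shows that (ii) and (iii) are sharp. Part (iii) is a geometric application of the hypersurface argument of Cuesta-Albertos, Fraiman and Ransford (2007). Part (ii) uses the near commutation of two positive operators. The idea behind it is that a centered $V$ is chord-symmetric exactly when all the operators with kernels $e^{ih\langle x,y\rangle}$ are normal on $L^2$ of its law. Katsnelson and Machluf (2009) studied the relation between normality and symmetry for Lebesgue measure on subsets of the line.

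## 5. Examples

**Example 5.1.** Let $V$ be centered. Suppose any two points of $S_V$ are interchanged by an orthogonal map preserving the law of $V$. That map reverses the chord between them, so $V$ is chord-symmetric. Hence $CD_h(V,-V)=0$ for every $h$, although $V\not\sim-V$, in each of these models:

1. $V$ is uniform on the vertices of a centered regular polygon with an odd number of vertices. Use its reflections.
2. $V$ is uniform on $\{x\in\{-1,1\}^p:x_1\cdots x_p=1\}$, with $p\ge3$ odd. Use coordinatewise multiplication by $xx'$. Thus the distance does not separate even from odd binary strings.
3. $V=\xi\xi^\tau-I_q/q$, where $\xi$ is uniform on the unit sphere of $\mathbb R^q$, $q\ge3$, and matrices carry the trace inner product. Use conjugation by a reflection. This law is atomless and has connected support.

**Example 5.2.** Let $A$ be the adjacency matrix of any regular graph on $n\ge3$ vertices, and let $0<\varepsilon<1/n$. Let $X$ be uniform on vectors $x_1,\dots,x_n$ with Gram matrix $I+\varepsilon A$. For $i\ne j$, the numbers $\langle x_l,x_i-x_j\rangle$ equal $\pm(1-\varepsilon A_{ij})$ for $l=i,j$, and $\varepsilon(A_{li}-A_{lj})$ otherwise. By regularity, $\varepsilon$ and $-\varepsilon$ occur equally often.

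Hence $X-\mu_X$ is chord-symmetric. Its support is the vertex set of a simplex, so it is not centrally symmetric. The graph can be read from the edge lengths. Every regular graph on $p+1\ge3$ vertices therefore gives its own exceptional law in $\mathbb R^p$.

**Example 5.3.** Let $X$ be supported on $\{0,\pm1\}$ and $Y$ on $\{0,\pm2\}$, both symmetric with variance $1/(2\sqrt2\pi)$. Then $\sigma_X=\sigma_Y=1/(2\pi)$. All frequencies used by $CD$ lie in $2\pi\mathbb Z$, so $CD(X,Y)=0$, although $X\not\approx Y$. Thus algebraicity cannot simply be dropped from Proposition 1(iii).

## 6. Discussion

Proposition 1 of Li, Shi and Zhang is false as stated, but the results above give a replacement. Suppose both laws have an exponential moment, $\Sigma_X$ is nonsingular, and $h$ is drawn from a continuous distribution. Then, with probability one, $CD_h(X,Y)=0$ is equivalent to (3.1). It is equivalent to homogeneity if the supports meet, or if any conclusion of Theorem 4 fails for $X$.

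Three questions remain. We have not classified the isolated zeros of Example 5.3. We do not know whether (A1) can be removed. Finally, the chord-symmetric laws in Examples 5.1 and 5.2 lie on spheres about their means, and we do not know whether this holds for the components $V_1,\dots,V_r$ constructed in the proof of Theorem 2.

## Supplementary Materials

### S1. Proof of Proposition 1

By continuity, $CD_h=0$ if and only if $f_X=f_Y$ on $hD_X/\sigma_X$ and on $hD_Y/\sigma_Y$. This gives (i).

Under the assumptions of (ii), there is a chord $d$ for which $s\mapsto(f_X-f_Y)(sd)$ is not identically zero. This function is real analytic on $\mathbb R$, so it has finitely many zeros in each bounded interval.

For (iii), suppose $CD=0$ and let $d\in D_X$. Then
$$\sum_a\big\{\Pr(\langle X,d\rangle=a)-\Pr(\langle Y,d\rangle=a)\big\}e^{ia/\sigma_X}=0.$$
The sum is finite, and its coefficients and exponents are algebraic. The Lindemann–Weierstrass theorem (Baker, 1975, Theorem 1.4) states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence every coefficient vanishes. The same argument applies to $D_Y$, and the converse follows from (i). ∎

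### S2. An orthogonality lemma

All power series below are formal, with real coefficients. For a series $f$ in $t\in\mathbb R^p$, let $f_k$ be its homogeneous part of degree $k$, and put
$$\delta f(t,u)=f(t+u)-f(t)-f(u),\qquad L(f)=\{v:\partial_vf=0\}^\perp .$$
Then $L(f)=\sum_kL(f_k)$, and $f=f\circ P$ whenever $P$ is the orthogonal projection onto a subspace containing $L(f)$.

Write $f_k(t)=\langle A,t^{\otimes k}\rangle$ with $A$ a symmetric tensor. Then $L(f_k)$ is spanned by the vectors $(A_{a1},\dots,A_{ap})$, where $a$ runs over index strings of length $k-1$. For any tensor $C$ of order $k$,
$$f_k(\partial_t)\langle C,t^{\otimes k}\rangle=k!\,\langle A,C\rangle. \tag{S.1}$$
The operator $f_k(\partial_t)$ differentiates only along $L(f_k)$. Hence $f_k(\partial_t)H|_{t=0}$ depends only on the restriction of $H$ to $t\in L(f_k)$.

**Lemma 1.** *Let $\phi,\theta$ be series without constant or linear terms, and let $W(t,u)$ be a series with $W(0,0)=1$. Put*
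$$H=W\,(e^{\delta\phi}-1)(e^{\delta\theta}-1).$$
*If $\phi_k(\partial_t)H(t,u)|_{t=0}=0$ for every $k$, then $L(\phi)\perp L(\theta)$.*

*Proof.* Suppose not. Choose $k,l\ge2$ with $L(\phi_k)\not\perp L(\theta_l)$ and $k+l$ minimal. Define
$$\Lambda(J)=\phi_k(\partial_t)\,\theta_l(\partial_u)J(t,u)\big|_{t=u=0}.$$
By assumption, $\Lambda(H)=0$. To compute $\Lambda(H)$, we may restrict to $t\in L(\phi_k)$ and $u\in L(\theta_l)$.

For $j<k$, minimality gives $u\perp L(\phi_j)$, so $\delta\phi_j(t,u)=0$. For $j<l$, it gives $t\perp L(\theta_j)$, so $\delta\theta_j(t,u)=0$. The restricted series $H$ therefore equals $\delta\phi_k\,\delta\theta_l$ plus terms of total degree greater than $k+l$. Hence $\Lambda(\delta\phi_k\,\delta\theta_l)=0$.

Let $A,B$ be the symmetric tensors of $\phi_k,\theta_l$. The part of $\delta\phi_k\,\delta\theta_l$ of degree $k$ in $t$ and degree $l$ in $u$ is
$$\sum_{j=1}^{\min(k,l)-1}\binom kj\binom lj\sum_{a,b,c,e}A_{ac}\,t_au_c\;B_{be}\,t_bu_e .$$
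Here $a,b,c,e$ are index strings of lengths $k-j,\ j,\ j,\ l-j$, and $t_a$ is the product of the coordinates indexed by $a$. By (S.1), $\Lambda(t_at_bu_cu_e)=k!\,l!\,A_{ab}B_{ce}$. Thus
$$0=\sum_{j=1}^{\min(k,l)-1}\binom kj\binom lj\sum_{a,e}\Big(\sum_bA_{ab}B_{be}\Big)^2 .$$
Every term must vanish. The terms with $j=1$ say that the spanning vectors of $L(\phi_k)$ and $L(\theta_l)$ are orthogonal, a contradiction. ∎

### S3. Proof of Theorem 1

Suppose first that the stated representation holds. Independence and orthogonality give $D_X=D_Y=D_U+D_V$. For $d=d_1+d_2$ with $d_1\in D_U$ and $d_2\in D_V$,
$$\langle U\pm V,d\rangle=\langle U,d_1\rangle\pm\langle V,d_2\rangle .$$
The summands are independent and the second is symmetric, so the law does not depend on the sign. Also $\Sigma_Xc=0$ gives $c\perp D_X$. Hence $X\approx Y$.

Conversely, suppose $X\approx Y$, and put $D=D_X\cup D_Y$.

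**Step 1: Centering.** The variable $\langle Y,d\rangle$ has all moments for $d\in D_Y$, and is constant for $d\perp D_Y$. So $Y$ has all moments. The vector $c=\mu_Y-\mu_X$ is orthogonal to $D$. Therefore $\Sigma_Xc=0$, and the centered vectors are still chord equivalent. From now on $\mu_X=\mu_Y=0$.

For a centered vector $Z$ with all moments, let
$$M_Z(t)=\sum_{k\ge0}\frac{E\langle Z,t\rangle^k}{k!},\qquad K_Z=\log M_Z .$$
Put $\phi=K_X-K_Y$. Each $\phi_k$ vanishes on $D$, because $k!\,\phi_k(d)$ is the difference of the $k$th cumulants of $\langle X,d\rangle$ and $\langle Y,d\rangle$. Let $P$ be the orthogonal projection onto $L(\phi)$, and write $P^\perp=I-P$.

**Step 2: The series $\phi$ is odd.** Let
$$T=E(X-X')^{\otimes k}-E(Y-Y')^{\otimes k}.$$
Chord equivalence gives $\langle T,d^{\otimes k}\rangle=0$ for $d\in D$. Substitute $d=X-X'$ and $d=Y-Y'$, take expectations, and subtract. This gives $\|T\|^2=0$. Since $k$ is arbitrary,
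$$M_X(t)M_X(-t)=M_Y(t)M_Y(-t)=:G(t).$$
Hence $\phi(-t)=-\phi(t)$.

**Step 3: A common differential equation.** Let $\mathcal K$ be the set of series $K$, without constant or linear terms, such that
$$\phi_k(\partial_t)\big[G(t)e^{\delta K(t,u)}\big]_{t=0}=0\qquad\text{for every }k.$$
It has three properties.

(a) *$K_Z\in\mathcal K$ for $Z=X,Y,-X,-Y$.* Indeed,
$$M_Z(u)\,G(t)\,e^{\delta K_Z(t,u)}=M_Z(t+u)M_Z(-t)=Ee^{\langle t,Z-Z'\rangle+\langle u,Z\rangle},$$
with expectations taken coefficientwise. Applying $\phi_k(\partial_t)$ at $t=0$ gives $E[\phi_k(Z-Z')e^{\langle u,Z\rangle}]$. This is zero because $Z-Z'\in D$ almost surely. Now divide by $M_Z(u)$.

(b) *If $K\in\mathcal K$, then $K\circ P\in\mathcal K$.* The equation involves only $t\in L(\phi)$. For such $t$, we have $\delta(K\circ P)(t,u)=\delta K(t,Pu)$.

(c) *If $K$, $K+\phi$, $K+\theta$ and $K+\phi+\theta$ all lie in $\mathcal K$, then $L(\theta)\perp L(\phi)$.* Add the equations for the first and fourth series, and subtract the other two. The result is the hypothesis of Lemma 1 with $W=Ge^{\delta K}$.

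**Step 4: Reflection.** Take $K=K_Y$ and $\theta=K_{-X}-K_Y$. Since $\phi$ is odd, $K_{-X}+\phi=K_{-Y}$. The four series in (c) are thus $K_Y,K_X,K_{-X},K_{-Y}$, and they lie in $\mathcal K$ by (a). Hence $\theta\circ P=0$, that is,
$$K_Y\circ P=K_{-X}\circ P. \tag{S.2}$$

**Step 5: Independence.** Since $\phi=\phi\circ P$, we may now take
$$K=K_Y\circ P,\qquad\theta=K_X-K_X\circ P=K_Y-K_Y\circ P.$$
The four series in (c) are $K_Y\circ P,\ K_X\circ P,\ K_Y,\ K_X$, and they lie in $\mathcal K$ by (a) and (b). Hence $\theta=\theta\circ P^\perp=K_X\circ P^\perp$. Together with (S.2), this gives
$$K_X=K_X\circ P+K_X\circ P^\perp,\qquad K_Y=K_{-X}\circ P+K_X\circ P^\perp. \tag{S.3}$$

By the first identity, $PX+P^\perp X'$ has the moments of $X$. By (A1) it has the law of $X$, so $V=PX$ and $U=P^\perp X$ are independent. The two identities also show that $(P^\perp-P)Y$ has the moments of $X$. Therefore $Y\sim U-V$.

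Finally, independence gives $D_V\subset D_X$. For $d\in D_V$,
$$\langle V,d\rangle=\langle X,d\rangle\sim\langle Y,d\rangle\sim-\langle V,d\rangle .$$
So $V$ is chord-symmetric. ∎

### S4. Proof of Theorem 2

Assume $\mu_X=0$ and put $\omega=K_X-K_{-X}$. All terms of $\omega$ have odd degree at least three. Call an orthogonal projection $P$ *admissible* if

- $K_X=K_X\circ P+K_X\circ P^\perp$;
- $PX$ is chord-symmetric;
- $L(\omega\circ P)$ is the range of $P$.

The projection constructed in S3 is admissible, since (S.3) gives $\phi=\omega\circ P$.

We first show that any two admissible projections $P,R$ commute. The argument is the one that proves commutativity of the center of a higher-degree form (Harrison, 1975). Let $T$ be the symmetric multilinear form of some $\omega_k$. The first condition gives
$$T(Pa_1,a_2,\dots,a_k)=T(Pa_1,\dots,Pa_k).$$
So $P$ can be moved from any argument to any other, and likewise $R$. Therefore
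$$T(PRa_1,a_2,a_3,\dots)=T(a_1,Pa_2,Ra_3,\dots)=T(RPa_1,a_2,a_3,\dots).$$
Thus $v=(PR-RP)a_1$ satisfies $T(v,\cdot,\dots,\cdot)=0$. It follows that
$$T(Pv,Pa_2,\dots,Pa_k)=T(v,Pa_2,\dots,Pa_k)=0.$$
This holds for all $k$, so $\partial_v(\omega\circ P)=0$. By the third condition, $v$ is orthogonal to the range of $P$, and similarly to that of $R$. But $v$ lies in the sum of these ranges, so $v=0$.

Let $F_0$ be the common kernel of all admissible projections, and let $F_1,\dots,F_r$ be their other joint eigenspaces. Write $P_j$ for the projection onto $F_j$, and $V_j=P_jX$. Finitely many admissible projections separate these spaces, so repeated splitting gives $K_X=\sum_jK_X\circ P_j$. By (A1), the $V_j$ are mutually independent. This proves (i).

Each admissible projection has the form $P=\sum_{j\in J}P_j$ with $J\subset\{1,\dots,r\}$, and each $j\ge1$ occurs in some such $J$. Since $D_{V_j}\subset D_{PX}$, the vector $V_j$ is chord-symmetric. If $\omega\circ P_j$ were zero, then $L(\omega\circ P)$ would be orthogonal to $F_j$, contrary to admissibility. So $V_j$ has a nonzero odd cumulant, and hence a nonzero odd moment. A chord-symmetric law on a line is symmetric, so $\dim F_j\ge2$. This proves (ii).

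Part (iii) follows from the two directions of S3. Here $c=0$ because $\Sigma_X$ is nonsingular. The calculation at the start of S3 also shows that sums of the $V_j$, $j\ge1$, are chord-symmetric.

Let $Y,Y^*$ correspond to different signs in (3.1). By (ii), their moments differ. Let $k$ be the least order for which $T=EY^{\otimes k}-E(Y^*)^{\otimes k}$ is nonzero. The form $Q(t)=\langle T,t^{\otimes k}\rangle$ vanishes on $D_X=D_Y=D_{Y^*}$. If $z$ belonged to both supports, then
$$0=EQ(Y-z)-EQ(Y^*-z)=\|T\|^2,$$
because the terms of lower degree cancel. So the supports are disjoint. ∎

### S5. Proof of Theorem 3

We use two results on the directions determined by $n\ge3$ points in the plane.

- Ungar (1982): if the points are not all collinear, they determine at least $2\lfloor n/2\rfloor$ directions.
- Jamison (1986): if no three are collinear and they determine exactly $n$ directions, they are an affine image of the vertices of a regular $n$-gon.

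Sufficiency is Example 5.1. For necessity, Theorem 2 gives $r=1$ and $F_1=\mathbb R^2$. So $V=X-\mu_X$ is chord-symmetric, and the only other equivalent law is that of $\mu_X-V$. Put $S=S_V$, which is disjoint from $-S$. Let $k$ be the least odd integer for which
$$Q(t)=E\langle V,t\rangle^k \tag{S.4}$$
is not the zero polynomial. Then $Q$ vanishes on $D_V$, and $EQ(V)=\|EV^{\otimes k}\|^2>0$.

The number $m$ of chord directions is therefore at most $k$. Fix three noncollinear points of $S$. Every other point of $S$ is the intersection of two distinct lines, in chord directions, through two of these points. Hence $n=|S|$ is finite.

We claim that $m=k$. Factor $Q=qw$, where $q$ is a product of $m$ linear forms, one vanishing on each chord direction. The polynomial $J(x,y)=q(x-y)w(x)$ is homogeneous of odd degree $k$, and $EJ(V,V')=0$. A monomial of $J$ involving both $x$ and $y$ has odd degree less than $k$ in one of them, so its expectation is zero. If $w$ is nonconstant, then $J(0,y)=0$, and we obtain $0=EJ(V,0)=EQ(V)$. This is false, so $m=k$.

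In particular, $m$ is odd. Ungar's theorem now gives $m\ge2\lfloor n/2\rfloor+1\ge n$.

Let $\Pi$ be the convex hull of $S\cup(-S)$. For each of the $2m$ unit vectors $d$ along chords, $\langle\cdot,d\rangle$ has the same maximum on $S$ and on $-S$. These sets are disjoint, so $d$ is the outer normal of an edge of $\Pi$ that meets both. But $\Pi$ has at most $2n\le2m$ vertices. Thus $m=n$, all $2n$ points are vertices, and the edge normals are exactly the chord directions.

Each edge joins some $x\in S$ to some $y\in-S$. Comparing the atoms of $\langle V,d\rangle$ and $\langle-V,d\rangle$ at their maximum gives $\Pr(V=x)=\Pr(-V=y)$. Going around $\Pi$, we see that $V$ is uniform on $S$.

No three points of $S$ are collinear. By Jamison's theorem and $EV=0$, we have $S=AS_0$, where $A$ is invertible and $S_0$ is the vertex set of a centered regular $n$-gon. Let $\mathcal L$ be the set of $n$ lines through the origin parallel to chords of $S_0$. Since $n$ is odd, the preceding argument applies to $S_0$. So $\mathcal L$ is also the set of normal lines to the edges of the convex hull of $S_0\cup(-S_0)$.

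The chord lines of $S$ are $A\mathcal L$, while the normal lines of $\Pi$ are $(A^\tau)^{-1}\mathcal L$. Hence $A^\tau A$ permutes $\mathcal L$. Some power of it fixes at least three lines and is therefore scalar. Being positive definite, $A^\tau A$ is itself scalar. So $S$ is regular. ∎

### S6. Proof of Theorem 4

Take $V=V_1$ in Theorem 2. It has a nonzero odd moment, which gives (i). Put $S=S_V$, and define $k$ and $Q$ by (S.4). Then $Q$ vanishes on $D_V$. Since $Q=Q\circ P_1$, it also vanishes on $D_X$. We prove (ii) in three steps.

**Step 1: The kernel $Q(x+y)$ is positive semidefinite on $S$.** On $L^2$ of the law of $V$, let $A_j$ be the integral operator with kernel $\langle x,y\rangle^j/j!$. It is positive semidefinite and Hilbert–Schmidt. For $s>0$, put
$$B_0=\sum_{j\le k,\ j\text{ even}}s^jA_j,\qquad B_1=\sum_{j\le k,\ j\text{ odd}}s^jA_j .$$
The operators $B_1B_0\pm B_0B_1$ are odd polynomials in $s$. For odd $j\le k$, the coefficient of $s^j$ has kernel $E\langle V,x\pm y\rangle^j/j!$. This is zero for $j<k$, and $Q(x-y)=0$ on $S\times S$. Let $N$ be the operator with kernel $Q(x+y)/k!$. Then, in Hilbert–Schmidt norm as $s\to0$,
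$$B_1B_0-B_0B_1=O(s^{k+2}),\qquad B_1B_0+B_0B_1=s^kN+O(s^{k+2}).$$

Take an orthonormal eigenbasis of $B_0$, with eigenvalues $\lambda_a\ge0$. The matrix entries of
$$B_1B_0+B_0B_1-2B_0^{1/2}B_1B_0^{1/2}$$
are $(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2(B_1)_{ab}$. Their absolute values are at most $|\lambda_a-\lambda_b|\,|(B_1)_{ab}|$, the absolute entries of the commutator. Hence
$$N=\lim_{s\downarrow0}2s^{-k}B_0^{1/2}B_1B_0^{1/2}$$
is positive semidefinite. Its kernel is continuous, so it is positive semidefinite on the support. In particular, $Q\ge0$ on $S$, and
$$|Q(x+y)|\le2^k\sqrt{Q(x)Q(y)},\qquad x,y\in S. \tag{S.5}$$

**Step 2: Interpolation.** Let $\mathcal T$ be the span of the translates of $Q$. It is finite-dimensional, and by Taylor's formula it equals $\{w(\partial)Q:w\text{ a polynomial}\}$. We show that no nonzero $g\in\mathcal T$ vanishes on $S\cup(-S)$, by a leading-term argument of the kind used by de Boor and Ron (1990).

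Suppose such a $g$ exists. Its top homogeneous part is $g_0=w(\partial)Q$, with $w$ homogeneous of degree $k-\deg g$. The moments of $V$ and $-V$ agree below order $k$. Also $f(\partial)Q=k!\,Ef(V)$ for every form $f$ of degree $k$. Therefore
$$0=E(gw)(V)-E(gw)(-V)=2E(g_0w)(V)=\frac2{k!}\,g_0(\partial)g_0>0,$$
a contradiction. So the evaluations at points of $S\cup(-S)$ span the dual space of $\mathcal T$.

**Step 3: Boundedness.** Fix $z\in\mathbb R^p$. By Step 2, there are finitely many $y_j\in S\cup(-S)$ and $c_j\in\mathbb R$ with
$$Q(x+z)=\sum_jc_jQ(x+y_j)\qquad\text{for all }x.$$
For $x\in S$, the terms with $y_j\in-S$ vanish. By (S.5), there is a constant $C_z$ such that
$$|Q(x+z)|\le C_z\sqrt{Q(x)},\qquad x\in S.$$
Taking $z=0$ shows that $Q$ is bounded on $S$. Hence every translate of $Q$, and so every element of $\mathcal T$, is bounded on $S$.

The derivatives of $Q$ of order $k-1$ span the forms $\langle\cdot,v\rangle$ with $v\in L(Q)$. Since $L(Q)\subset F_1$, the variable $\langle X,v\rangle$ is bounded for all such $v$. If $L(Q)$ were a line, then $Q(t)=a\langle v,t\rangle^k$ with $a\ne0$ and $v\ne0$. Vanishing on $D_V$ would make $\langle V,v\rangle$ constant, hence zero. This would give $Q(v)=0$, which is false. Thus $\dim L(Q)\ge2$, proving (ii).

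For (iii), consider the real algebraic set
$$Z=\{x:Q(x-y)=0\text{ for all }y\in S_X\}\supset S_X .$$
A real algebraic set is a finite union of smooth submanifolds (Bochnak, Coste and Roy, 1998). If $S_X$ had Hausdorff dimension greater than $p-2$, then $Z$ would contain a piece $\Gamma$ of a smooth hypersurface. Fix $x_0\in\Gamma$. Since $\Sigma_X$ is nonsingular, some $y\in S_X$ lies off the affine tangent hyperplane at $x_0$.

The map $(s,x)\mapsto s(x-y)$ on $\mathbb R\times\Gamma$ then has rank $p$ at $(1,x_0)$, so its image contains a nonempty open set. The homogeneous polynomial $Q$ vanishes on that image, contradicting $Q\ne0$. ∎

## References

Baker, A. (1975). *Transcendental Number Theory.* Cambridge University Press.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society* **11**, 290–294.

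Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability* **20**, 201–209.

de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constructive Approximation* **6**, 287–302.

Fraiman, R., Moreno, L. and Ransford, T. (2023). A Cramér–Wold theorem for elliptical distributions. *Journal of Multivariate Analysis* **196**, 105176.

Harrison, D. K. (1975). A Grothendieck ring of higher degree forms. *Journal of Algebra* **35**, 123–138.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae* **7**, 403–410.

Jamison, R. E. (1986). Few slopes without collinearity. *Discrete Mathematics* **60**, 199–206.

Katsnelson, V. and Machluf, R. (2009). The truncated Fourier operator. I. arXiv:0901.2555.

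Li, X., Shi, G. and Zhang, B. Testing for the equality of distributions in high dimension. *Statistica Sinica*, Preprint SS-2023-0299, doi:10.5705/ss.202023.0299.

Maa, J.-F., Pearl, D. K. and Bartoszyński, R. (1996). Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Annals of Statistics* **24**, 1069–1074.

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae* **3**, 131–142.

Rosenblatt, J. and Seymour, P. D. (1982). The structure of homometric sets. *SIAM Journal on Algebraic and Discrete Methods* **3**, 343–350.

Ungar, P. (1982). $2N$ noncollinear points determine at least $2N$ directions. *Journal of Combinatorial Theory, Series A* **33**, 343–347.
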